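\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark*}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\begin{center}
{\LARGE Kolmogorov Widths of Quadratically Convex Constraints:\\[0.3em] Exact Values and Optimal Approximation Ratios}
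\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Optimal tests for a Gaussian mean in a quadratically convex orthosymmetric (QCO) set $K\subset\R^d$ are built from the Kolmogorov widths $D_k(K)$. Li and Neykov recently avoided computing these widths by passing to a semidefinite relaxation. We ask what the widths are, and how well they can be computed. We prove that for every QCO body and every $k$, a coordinate subspace attains $D_k(K)$ exactly, and that no continuous nonlinear encoding by $k$ numbers does better. The same holds for every $p$-convex body in a $p$-concave norm, and for mixed norms with ordered exponents. This extends the Pietsch--Stesin formula for $\ell_p$ balls. Without orthosymmetry, we show that the relaxation bounds the nonlinear widths of every type-2 body from below, up to the type-2 constant. Finally, for $\ln d\lesssim L\le k\le d/2$, the best ratio to which $e^L$ membership queries can approximate $D_k(K)$ is of order $(k/L)^{1/4}$, and the ratio $2k^{1/4}$ is attainable in polynomial time.
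\end{abstract}

\tableofcontents

\section{Introduction}

\subsection*{Kolmogorov $k$-Width}

The Kolmogorov $k$-width of a set is the smallest worst-case error with which a $k$-dimensional subspace can approximate it. Exact values are rare, because a lower bound has to rule out every subspace. The standard finite-dimensional example is due to \citet{pietsch} and \citet{stesin}. If $p\ge q$, the unit ball of $\ell_p^d$ has width $(d-k)^{1/q-1/p}$ in the $\ell_q$ norm, and keeping any $k$ coordinates is optimal. Symmetry alone does not explain this. The Euclidean $(d-1)$-width of the $\ell_1^d$ ball is $d^{-1/2}$, although every coordinate hyperplane has error $1$.

\subsection*{Quadratic Convexity}

\citet{dlm} identified quadratic convexity as a condition under which linear estimators of a Gaussian mean are nearly minimax. It plays a similar role in testing. For such constraints, \citet{lna} determine the robust detection boundary, up to logarithmic factors, in terms of the Kolmogorov widths. Their test begins by projecting the data onto an optimal subspace. To obtain an efficient procedure, \citet{lnb} replace this projection by an approximate solution of a semidefinite program (SDP).

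\subsection{Problem Formulation and Our Contribution}

Throughout, a \emph{body} is an origin-symmetric compact convex subset of $\R^d$ with nonempty interior, and $0\le k<d$.

\begin{definition}[QCO body]
A body $K$ is \emph{orthosymmetric} if it is invariant under sign changes of the coordinates. It is \emph{QCO} if, in addition, $K^2=\{(\theta_1^2,\dots,\theta_d^2):\theta\in K\}$ is convex.
\end{definition}

These are the bodies whose gauge is sign-invariant and exactly 2-convex, as assumed by \citet{lnb}. The Euclidean width $D_k(K)$ and their relaxation $\tilde D_k(K)$ are given by
\begin{equation}\label{eq:sdp}
D_k^2(K)=\min_{P}\max_{\theta\in K}\|\theta-P\theta\|_2^2,
\qquad
\tilde D_k^2(K)=\min_{\substack{0\preceq X\preceq I_d\\ \tr X=d-k}}\ \max_{\theta\in K}\theta^\top X\theta ,
\end{equation}
where $P$ ranges over orthogonal projections of rank $k$. The relaxation is adequate for testing rates, but they observe that it can be smaller than the width by a factor $\sqrt d$. This leaves a basic question about the quantity being relaxed:
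\begin{quote}
\emph{Which projection attains the Kolmogorov width of a QCO body, and how accurately can that width be computed?}
\end{quote}

We answer both parts. First, Theorem \ref{thm:exact} shows that every QCO body satisfies
\begin{equation}\label{eq:main}
D_k^2(K)=\min_{S\subset[d],\ |S|=d-k}\ \max_{\theta\in K}\ \sum_{i\in S}\theta_i^2 .
\end{equation}
No constant is lost, $k$ is the same on both sides, and no permutation symmetry or ordering of the coordinates is assumed. The Gelfand, linear and continuous nonlinear widths have the same value. The theorem applies to a large class of pairs of norms, which includes the Pietsch--Stesin case and its mixed-norm analogues.

Second, we show that the comparison of linear with nonlinear approximation survives without coordinates. Let $\delta_k(K)$ be the best error of a continuous encoder and decoder with $k$ latent variables. Theorem \ref{thm:type} gives
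\[
D_{2k}(K)\le\sqrt2\,\tilde D_k(K)\le\sqrt{10}\,T_2(K)\,\delta_k(K)
\]
for every body, where $T_2(K)$ is the type-2 constant. For 2-uniformly smooth bodies it gives a comparison with the same $k$ on both sides.

Third, Theorem \ref{thm:complexity} determines the approximability of $D_k(K)$ for QCO bodies given by a membership oracle. With $e^L$ queries the optimal ratio has order $(k/L)^{1/4}$. In particular, the width itself admits no efficient polylogarithmic approximation. This remains true if quadratic maximization over $K$ is provided exactly by the oracle.

\subsection{Related Work}

Weighted versions of the Pietsch--Stesin formula, and widths of diagonal operators from a monotone norm to itself, are treated in \citet[Chapter VI]{pinkus}. For identities between permutation-invariant norms, Pietsch--Stesin type estimates up to constants were proved by \citet{dmm} and \citet{hinrichs}. For mixed norms, \citet{vasileva} and \citet{mrb} obtain orders of magnitude when $k/d$ is bounded away from $1$. \citet{mra} treat orthosymmetric sets with a transitive group of coordinate permutations in the same regime.

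In statistics, \citet{lna} show that coordinate projections suffice for the testing \emph{rate}. \citet{jp} keep the unrestricted and the coordinate-wise Kolmogorov dimensions as separate quantities. By \eqref{eq:main}, these coincide on QCO bodies.

The nonlinear widths we use are those of \citet{dhm}. For $\ell_p$ balls with $p\ge q$ their exact value goes back to \citet{khodulev}. The closest work to Section \ref{sec:exact} is the new proof of that result by \citet{siegel}. We use his sphere embedding width and his odd map into a skeleton of the cube. He normalizes this map by a scalar. Our new step is to rescale each coordinate by a continuously chosen near-maximizer, which removes the need for an explicit norm.

For linear encoders, the comparison in Section \ref{sec:type} follows from the extension theorem of \citet{maurey}. Our argument for nonlinear encoders counts Morse indices, in the manner of \citet{af}.

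The SDP in \eqref{eq:sdp} was used for finite point sets by \citet{vvyz}. \citet{brieden} study oracle approximation of the radii of general convex bodies, and \citet{bln} study the inner maximization in \eqref{eq:sdp}. The closest work to Section \ref{sec:compute} is \citet{sf}. For minimizing a \emph{submodular} function of $n$ items under a cardinality lower bound, they give a bicriteria $O(\sqrt{n/\ln n})$ approximation and a matching oracle lower bound. Our lower bound adapts their hidden-set construction. Their algorithm does not apply here, since the objective in \eqref{eq:main} need not be submodular. Our matching upper bound uses a counting argument with random fragments, inspired by \citet{alwz}.

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, $\Sph^k$ for the unit sphere of $\R^{k+1}$, and $B_d(0,r)$ for the Euclidean ball. Powers, absolute values and the product $\odot$ act entrywise on vectors. For $S\subset[d]$, let $\mathbf 1_S$ be its indicator, $\theta_S=\theta\odot\mathbf 1_S$ and $b(S)=\sum_{i\in S}b_i$. The gauge of $K$ is $\rho_K$. The constant $T_2(K)\ge1$ is the least $T$ such that $\E\rho_K^2(\sum_j\epsilon_j\theta_j)\le T^2\sum_j\rho_K^2(\theta_j)$ for all finite families, where the $\epsilon_j$ are independent random signs. Sign-invariant norms are monotone: $|x|\le|y|$ implies $\|x\|\le\|y\|$. We set $D_n(K)=0$ for $n\ge d$. The letters $c,C,C_1$ denote universal positive constants.

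\subsection{Organization}

Section \ref{sec:exact} proves the exact formula. Section \ref{sec:type} treats bodies without orthosymmetry, and Section \ref{sec:compute} gives the algorithms and the oracle lower bound. Section \ref{sec:discussion} lists what remains open. A lemma from Morse theory and a combinatorial proposition are proved in Appendix \ref{sec:deferred}.

\section{Exact Widths}\label{sec:exact}

\subsection{Linear and Nonlinear Widths}

In this section the error is measured in a general norm $\|\cdot\|_Y$. In later sections it is Euclidean.

\begin{definition}[Widths]
The Kolmogorov, Gelfand, linear and manifold widths of $K$ are
\begin{align*}
D_k(K)&=\inf_{\dim V\le k}\ \sup_{\theta\in K}\ \inf_{v\in V}\|\theta-v\|_Y,
&D^k(K)&=\inf_{\operatorname{codim}V\le k}\ \sup_{\theta\in K\cap V}\|\theta\|_Y,\\
a_k(K)&=\inf_{\operatorname{rank}A\le k}\ \sup_{\theta\in K}\|\theta-A\theta\|_Y,
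&\delta_k(K)&=\inf_{f,g}\ \sup_{\theta\in K}\|\theta-g(f(\theta))\|_Y,
\end{align*}
where $f:K\to\R^k$ and $g:\R^k\to\R^d$ are continuous. The coordinate width and the sphere embedding width are
\[
\Delta_k(K)=\min_{|S|=d-k}\ \max_{\theta\in K}\|\theta_S\|_Y,
\qquad
s_k(K)=\sup_{\phi}\ \min_{w\in\Sph^k}\|\phi(w)\|_Y ,
\]
where $\phi:\Sph^k\to K$ is continuous and odd.
\end{definition}

The next lemma is a standard use of the Borsuk--Ulam theorem, which says that a continuous map $\Sph^k\to\R^k$ takes equal values at some pair of antipodal points.

\begin{lemma}\label{lem:sandwich}
Each of $D_k(K)$, $D^k(K)$, $a_k(K)$ and $\delta_k(K)$ lies between $s_k(K)$ and $\Delta_k(K)$.
\end{lemma}

\begin{proof}
By definition, $\max\{D_k,D^k,\delta_k\}\le a_k\le\Delta_k$. Fix a continuous odd $\phi:\Sph^k\to K$.

Given $f$ and $g$, some $\theta=\phi(w)$ has $f(\theta)=f(-\theta)$. The error at one of $\pm\theta$ is then at least $\|\theta\|_Y$, so $\delta_k\ge s_k$. If $f$ is linear, the same $\theta$ lies in its kernel, so $D^k\ge s_k$.

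Finally, fix $V$ with $\dim V\le k$. In the strictly convex norm $\|\cdot\|_Y+\eta\|\cdot\|_2$, the nearest-point map onto $V$ is continuous and odd. It therefore vanishes at some $\phi(w)$, whose distance from $V$ in that norm is at least $\|\phi(w)\|_Y$. Letting $\eta\downarrow0$ gives $D_k\ge s_k$.
\end{proof}

\subsection{Admissible Pairs of Norms}

\begin{definition}[$p$-convexity and $p$-concavity]
Let $1\le p<\infty$. A sign-invariant norm is \emph{$p$-convex} if $b\mapsto\|b^{1/p}\|^p$ is convex on $\R_+^d$, and \emph{$p$-concave} if this function is concave.
\end{definition}

By homogeneity, an orthosymmetric body is QCO exactly when its gauge is 2-convex. The Euclidean norm is 2-concave. We use these properties only through the following consequence.

\begin{definition}[Admissible pair]
For sign-invariant norms $X,Y$ on $\R^d$, put
\[
M(a)=\max_{\|u\|_X\le1}\|a\odot u\|_Y .
\]
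This is again a sign-invariant norm. The pair $(X,Y)$ is \emph{admissible} if, for every compact $A\subset\R_+^d$ and every $\eta>0$, there is a continuous map $u:A\to\R_+^d$ with
\begin{equation}\label{eq:selection}
\|u(a)\|_X\le1,\qquad \|a\odot u(a)\|_Y\ge M(a)-\eta\qquad(a\in A).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:admissible}
The pair $(X,Y)$ is admissible in each of the following cases.
\begin{enumerate}
\item[(i)] $X$ is $p$-convex and $Y$ is $p$-concave for some $1\le p<\infty$.
\item[(ii)] $X$ is a weighted $\ell_\infty$ norm.
\item[(iii)] The coordinates are split into blocks, $\theta=(\theta^{1},\dots,\theta^{J})$, and
\[
\|\theta\|_X=\big\|(\|\theta^{j}\|_{X_j})_{j\le J}\big\|_{X_0},\qquad
\|\theta\|_Y=\big\|(\|\theta^{j}\|_{Y_j})_{j\le J}\big\|_{Y_0},
\]
where the pairs $(X_0,Y_0),\dots,(X_J,Y_J)$ are admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
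(i) A maximizer for $M(a)$ can be taken nonnegative, and it remains within $\eta$ of optimal in a neighborhood of $a$. So there are a finite open cover $(O_j)$ of $A$ and vectors $u_j\ge0$ such that $\|u_j\|_X\le1$ and $\|a\odot u_j\|_Y\ge M(a)-\eta$ on $O_j$. Let $(\psi_j)$ be a continuous partition of unity subordinate to this cover, and set
\[
u(a)=\Big(\sum_j\psi_j(a)\,u_j^p\Big)^{1/p}.
\]
By $p$-convexity, $\|u(a)\|_X\le1$. By $p$-concavity,
\[
\|a\odot u(a)\|_Y^p\ge\sum_j\psi_j(a)\|a\odot u_j\|_Y^p\ge(M(a)-\eta)_+^p .
\]

(ii) Take $u$ constant, equal to the positive vertex of the unit ball.

(iii) Let $M_j$ be the norm associated with $(X_j,Y_j)$, and let $m(a)=(M_j(a^j))_{j\le J}$. Since $\|a^j\odot u^j\|_{Y_j}\le M_j(a^j)\|u^j\|_{X_j}$, we have $M(a)\le M_0(m(a))$. Choose maps $u_j$ satisfying \eqref{eq:selection} on the block projections of $A$, and a map $u_0$ satisfying it on $m(A)$. Write $v=u_0(m(a))$, and define the $j$-th block of $u(a)$ to be $v_j\,u_j(a^j)$. Then $u$ is continuous, $\|u(a)\|_X\le\|v\|_{X_0}\le1$, and
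\[
\|a\odot u(a)\|_Y\ge\|v\odot m(a)\|_{Y_0}-\eta\|v\|_{Y_0}\ge M(a)-\eta-\eta M_0(\mathbf 1).
\]
Since $\eta$ is arbitrary, the pair is admissible.
\end{proof}

\subsection{Optimality of Coordinate Subspaces}

\begin{theorem}\label{thm:exact}
Let $(X,Y)$ be admissible and let $K$ be the unit ball of $X$. For every $0\le k<d$,
\[
s_k(K)=\delta_k(K)=D^k(K)=D_k(K)=a_k(K)=\Delta_k(K).
\]
In particular, this holds for every QCO body in the Euclidean norm.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sandwich}, it suffices to prove $s_k(K)\ge\Delta_k(K)$.

We begin with the map of \citet{siegel}. For $w\in\Sph^k$, the polynomial $\pi_w(t)=\sum_{l=0}^kw_lt^l$ has at most $k$ roots. Hence the $(k+1)$-st smallest of $|\pi_w(1)|,\dots,|\pi_w(d)|$ is positive. It is continuous in $w$, so it is bounded below by some $\gamma>0$. Let $z_i(w)$ be $\pi_w(i)/\gamma$ clipped to $[-1,1]$. Then $z:\Sph^k\to[-1,1]^d$ is continuous and odd, and for every $w$ there is a set $S(w)$ of size $d-k$ with $|z(w)|\ge\mathbf 1_{S(w)}$.

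Take $u$ as in \eqref{eq:selection} with $A=[0,1]^d$, and define
\[
\phi(w)=z(w)\odot u\big(|z(w)|\big).
\]
The first factor is odd and the second is even, so $\phi$ is odd. It is continuous, and it takes values in $K$ because $|\phi(w)|\le u(|z(w)|)$. By monotonicity of $M$,
\[
\|\phi(w)\|_Y\ge M(|z(w)|)-\eta\ge M(\mathbf 1_{S(w)})-\eta\ge\Delta_k(K)-\eta .
\]
Letting $\eta\downarrow0$ finishes the proof.
\end{proof}

\begin{remark*}
The optimal projections $P_k^\star$ of \citet{lnb} can therefore be taken to select $k$ coordinates. Their optimal dimensions $k_f^\star$ are unchanged, for every criterion $f$, if only such projections are allowed. The Euclidean identities also hold for compact QCO subsets of $\ell_2$, because the truncations of such a set lie in it and approximate it uniformly.
\end{remark*}

\begin{example}[Mixed norms and Besov bodies]
Take blocks of sizes $n_1,\dots,n_J$, weights $\omega_j>0$, and exponents $1\le q_i\le p_i\le\infty$ for $i=1,2$. Let
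\[
\|\theta\|_X=\big\|(\omega_j^{-1}\|\theta^j\|_{p_1})_j\big\|_{p_2},\qquad
\|\theta\|_Y=\big\|(\|\theta^j\|_{q_1})_j\big\|_{q_2}.
\]
This pair is admissible by Lemma \ref{lem:admissible}. Put $1/t_i=1/q_i-1/p_i$. H\"older's inequality, which is sharp at both levels, evaluates $M(\mathbf 1_S)$ and gives
\[
D_k(K)=\min\Big\{\big\|(\omega_jm_j^{1/t_1})_j\big\|_{t_2}:\ m_j\in\{0,\dots,n_j\},\ \textstyle\sum_jm_j=d-k\Big\},
\]
with the convention $0^0=0$. For instance, take $J$ blocks of size $n$, unit weights and Euclidean error. The width is $\lceil(d-k)/J\rceil^{1/2}$ when $(p_1,p_2)=(\infty,2)$, and $\lceil(d-k)/n\rceil^{1/2}$ when $(p_1,p_2)=(2,\infty)$. Iterating Lemma \ref{lem:admissible}(iii) handles any number of levels.
\end{example}

For a general orthosymmetric body, the theorem identifies what the coordinate width measures. This parallels the role of the quadratically convex hull for linear minimax risk in \citet{dlm}.

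\begin{corollary}\label{cor:hull}
Let $K$ be an orthosymmetric body and let $\widehat K=\{\theta:\theta^2\in\operatorname{conv}K^2\}$. In the Euclidean norm,
\[
\Delta_k(K)=D_k(\widehat K)\le\sqrt2\,T_2(K)\,s_k(K).
\]
\end{corollary}

\begin{proof}
The set $\operatorname{conv}K^2$ is convex and is closed under decreasing coordinates within $\R_+^d$. Hence $\widehat K$ is a QCO body. A linear function has the same maximum on $K^2$ and on its convex hull, so Theorem \ref{thm:exact} gives $\Delta_k(K)=\Delta_k(\widehat K)=D_k(\widehat K)=s_k(\widehat K)$.

If $\theta\in\widehat K$, then $\theta^2=\sum_jx_j^2$ for vectors $x_j$ with $\sum_j\rho_K^2(x_j)\le1$. Khintchine's inequality with the constant of \citet{szarek} gives $|\theta|\le\sqrt2\,\E|\sum_j\epsilon_jx_j|$ entrywise. Thus $\rho_K(\theta)\le\sqrt2\,\E\rho_K(\sum_j\epsilon_jx_j)\le\sqrt2\,T_2(K)$. This shows $\widehat K\subset\sqrt2\,T_2(K)K$, and the inequality follows.
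\end{proof}

The $\ell_1^d$ ball has $T_2=\sqrt d$, so the case $k=d-1$ shows that the factor is optimal up to $\sqrt2$.

\section{Constraints without Orthosymmetry}\label{sec:type}

\subsection{Relaxed Widths and a Topological Lemma}

We first record the elementary relation between the two quantities in \eqref{eq:sdp}.

\begin{lemma}\label{lem:round}
For every body $K$ and every $n\ge k$, we have $\big(1-\frac{k}{n+1}\big)D_n^2(K)\le\tilde D_k^2(K)\le D_k^2(K)$.
\end{lemma}

\begin{proof}
The second inequality holds because $I_d-P$ is feasible for the SDP. For the first, assume $n<d$ and let $X$ be feasible. Its $n+1$ smallest eigenvalues sum to at least $n+1-k$. Hence $X\succeq(1-\frac k{n+1})(I_d-P)$, where $P$ projects onto the eigenvectors of its $n$ smallest eigenvalues.
\end{proof}

Without coordinates there is no cube to map into $K$. We obtain the odd sphere instead by pushing an equator down the level sets of a smoothed gauge.

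\begin{lemma}\label{lem:morse}
Let $F$ be smooth and even near the sphere $\Sigma=\{\|x\|_2=t\}$, $t>0$, of a Euclidean space of dimension greater than $k$, and let $a\in\R$. Suppose that whenever $x\in\Sigma$, $F(x)\ge a$ and $\nabla F(x)=\lambda x$, the form $\nabla^2F(x)-\lambda I$ is negative definite on a $(k+1)$-dimensional subspace of $x^\perp$. Then for every $\eta>0$ there is a continuous odd map from $\Sph^k$ into $\{x\in\Sigma:F(x)\le a+\eta\}$.
\end{lemma}

The proof is in Appendix \ref{app:morse}.

\subsection{Type-2 and Uniformly Smooth Bodies}

\begin{definition}[Smoothness constant]
Let $\beta_2(K)\in[1,\infty]$ be the least $\beta$ such that
\[
\rho_K^2(x+y)+\rho_K^2(x-y)\le2\rho_K^2(x)+2\beta^2\rho_K^2(y)\qquad(x,y\in\R^d).
\]
\end{definition}

For $2\le p<\infty$, the $\ell_p$ and Schatten-$p$ balls have $\beta_2\le\sqrt{p-1}$ \citep{bcl}. The bound passes to all their sections and linear images.

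\begin{theorem}\label{thm:type}
For every body $K$ and every $0\le k<d$:
\begin{enumerate}
\item[(i)] $D_{2k}(K)\le\sqrt2\,\tilde D_k(K)\le\sqrt{10}\,T_2(K)\,s_k(K)$;
\item[(ii)] $D_k(K)\le\beta_2(K)\,s_k(K)$.
\end{enumerate}
By Lemma \ref{lem:sandwich}, both bounds remain true with $\delta_k(K)$ in place of $s_k(K)$.
\end{theorem}

\begin{proof}
(i) The first inequality follows from Lemma \ref{lem:round}. Write $T=T_2(K)$. Apply the minimax theorem to \eqref{eq:sdp}, with the maximum taken over $\operatorname{conv}\{\theta\theta^\top:\theta\in K\}$. It yields a matrix $\Theta=\sum_j\theta_j\theta_j^\top$ with $\sum_j\rho_K^2(\theta_j)\le1$ whose eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ satisfy
\[
\tilde D_k^2(K)=\lambda_{k+1}+t^2,\qquad t^2:=\sum_{i>k+1}\lambda_i .
\]
The ellipsoid $\Theta^{1/2}B_d(0,1)=\{\sum_jv_j\theta_j:\|v\|_2\le1\}$ lies in $K$ by Cauchy--Schwarz. Hence $\lambda_{k+1}\le s_k^2(K)$. It remains to prove $t\le2Ts_k(K)$, since then $\tilde D_k^2(K)\le5T^2s_k^2(K)$.

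Assume $t>0$ and work in the range of $\Theta$, which has dimension at least $k+2$. Let $G=\sum_jg_j\theta_j$ with independent standard Gaussians $g_j$, and put
\[
F(x)=\E\rho_K(x+G).
\]
This function is smooth, even and convex, and $F\ge\rho_K$ by Jensen's inequality. Applying the type-2 inequality conditionally on the $|g_j|$ gives $F(0)\le T$. Gaussian integration by parts gives
\[
\tr\big(\Theta\nabla^2F(x)\big)=\E\langle\nabla\rho_K(x+G),G\rangle\le\E\rho_K(G)\le T .
\]
Let $0\le\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\nabla^2F(x)$. We have $\nabla^2F(x)\succeq\mu_{k+2}(I-P)$ for a projection $P$ of rank $k+1$, and $\tr(\Theta(I-P))\ge t^2$. Therefore $\mu_{k+2}\le T/t^2$.

Now suppose $\|x\|_2=t$, $F(x)\ge2T+\eta$ and $\nabla F(x)=\lambda x$. Convexity gives $\lambda t^2\ge F(x)-F(0)>T$, so $\lambda>\mu_{k+2}$. Thus $\nabla^2F(x)-\lambda I$ is negative definite on a subspace of dimension $k+2$, which meets $x^\perp$ in dimension at least $k+1$. Lemma \ref{lem:morse} gives an odd map with $\|\phi\|_2=t$ and $\rho_K(\phi)\le2T+2\eta$. Rescaling it into $K$ and letting $\eta\downarrow0$ proves $s_k(K)\ge t/(2T)$.

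(ii) Assume $\beta=\beta_2(K)<\infty$. Let $\psi$ be a smooth probability density on the orthogonal group, and put
\[
F(x)=\frac12\int\rho_K^2(Ux)\,\psi(U)\,dU .
\]
This function is even, convex and homogeneous of degree $2$. It is smooth away from the origin, because a rotation of $x$ can be transferred to $\psi$. If $\psi$ is supported close enough to the identity, then $(1+\eta)^{-1}\rho_K^2\le2F\le(1+\eta)\rho_K^2$.

Averaging the definition of $\beta$ gives $F(x+y)+F(x-y)\le2F(x)+2\beta^2F(y)$. Hence $H=\nabla^2F(x)\succeq0$ satisfies $\theta^\top H\theta\le(1+\eta)\beta^2$ for all $\theta\in K$. Let $\mu_1\le\dots\le\mu_d$ be its eigenvalues. Projecting onto its first $k$ eigenvectors shows that
\[
\mu_{k+1}\le\Lambda:=(1+\eta)\beta^2/D_k^2(K).
\]
If $\|x\|_2=1$ and $\nabla F(x)=\lambda x$, homogeneity gives $\lambda=2F(x)$ and $Hx=\lambda x$. If also $F(x)\ge\Lambda/2+\eta$, then $\lambda>\mu_{k+1}$. The first $k+1$ eigenvectors are then orthogonal to $x$, and $H-\lambda I$ is negative definite on their span. Lemma \ref{lem:morse} gives an odd map with $\|\phi\|_2=1$ and $\rho_K^2(\phi)\le(1+\eta)(\Lambda+4\eta)$. Rescale it and let $\eta\downarrow0$.
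\end{proof}

\section{Computing the Width}\label{sec:compute}

\subsection{Oracle Model and Main Result}

Let $K$ be a QCO body with $B_d(0,r)\subset K\subset B_d(0,R)$. An algorithm is given $d,k,r,R$ and a membership oracle for $K$. It \emph{achieves ratio $\Gamma$} if it returns a number $\widehat D$ with $D_k(K)\le\widehat D\le\Gamma D_k(K)$. We scale so that $r=1$, and write $\poly$ for a fixed polynomial in $d$ and $\ln(2R)$.

\begin{theorem}\label{thm:complexity}
Let $1\le L\le k<d$.
\begin{enumerate}
\item[(i)] A deterministic algorithm achieves ratio $2k^{1/4}$ in time $\poly$.
\item[(ii)] A deterministic algorithm achieves ratio $C(k/L)^{1/4}$ with $e^L\cdot\poly$ queries.
\item[(iii)] Let $k\le d/2$ and $R=\sqrt d$. If a randomized algorithm makes at most $e^L$ queries and achieves ratio $\Gamma$ with probability at least $2/3$ on every input, then $\Gamma\ge\frac14(k/L)^{1/4}$.
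\end{enumerate}
The algorithms in (i) and (ii) also return a $k$-dimensional coordinate subspace with error at most $\widehat D$. The bound in (iii) also applies to algorithms that only return a $k$-dimensional subspace with error at most $\Gamma D_k(K)$. It remains valid if a query may ask for the lexicographically first maximizer over $K$ of any quadratic form.
\end{theorem}

Thus, for $R=\sqrt d$ and $C\ln d\le L\le k\le d/2$, the optimal ratio with $e^L$ queries is $\Theta((k/L)^{1/4})$. Part (ii) bounds only the number of queries. Its computation between queries can take exponential time.

\subsection{Polynomial-Time Algorithm}\label{sec:poly}

Put $h(x)=\max_{b\in K^2}\langle b,x\rangle$ and $h(S)=h(\mathbf 1_S)$. The function $h$ is sublinear, and it is monotone on $\R_+^d$. Abbreviate $D=D_k(K)$, and note that $D\ge1$. Theorem \ref{thm:exact} says that
\[
D^2=h(S^\star)=\min_{|S|=d-k}h(S)
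\]
for some set $S^\star$ of size $d-k$.

The convex set $K^2$ contains the standard simplex, lies in $B_d(0,R^2)$, and inherits a weak membership oracle from $K$. Over a convex body with such an oracle and known inner and outer balls, linear and convex optimization to additive accuracy $\eta$ take time polynomial in the input size and $\ln(1/\eta)$ \citep[Corollary 4.3.12 and Theorem 4.3.13]{gls}. A nearly feasible output is made feasible by shrinking it towards the center of the inner ball. Consequently, in time $\poly$ we can:
\begin{enumerate}
\item[(a)] find, for a given $S$, a point $b\in K^2$ with $b(S)\ge h(S)-1/4$;
\item[(b)] find $x\in[0,1]^d$ with $\sum_ix_i=d-k$ and $h(x)\le\frac54D^2$.
\end{enumerate}
For (b), minimize $h$ over the stated polytope, which contains $\mathbf 1_{S^\star}$.

Both algorithms begin with the same reduction. Given $0<\tau\le1/2$ and $x$ from (b), set
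\[
I=\{i:x_i<\tau\},\qquad H=[d]\setminus I,\qquad m=|I|-k .
\]
Since $\tau\mathbf 1_H\le x$ and $\sum_i(1-x_i)=k$, we have
\begin{equation}\label{eq:reduce}
h(H)\le\frac{5D^2}{4\tau},\qquad |I|\le\frac k{1-\tau}\le2k,\qquad m\le\frac{k\tau}{1-\tau}\le2k\tau .
\end{equation}
If $m\le0$, let $S$ be any $d-k$ elements of $H$. Otherwise we choose an $m$-subset $T\subset I$ and let $S=H\cup T$. Since $S^\star$ omits only $k$ coordinates,
\begin{equation}\label{eq:promise}
\text{some $m$-subset $A^\star\subset I$ has }h(A^\star)\le D^2 .
\end{equation}
In either case we apply (a) to $S$ and return $\widehat D^2=b(S)+1/4$, together with the subspace spanned by the coordinates outside $S$. Then $D^2\le h(S)\le\widehat D^2\le h(S)+D^2/4$.

\begin{proof}[Proof of Theorem \ref{thm:complexity}(i)]
Take $\tau=1/(1+\sqrt k)$, so that $m\le\sqrt k$. If $m>0$, estimate each $h(\{i\})$ by (a), and let $T$ consist of the $m$ elements of $I$ with the smallest estimates. By \eqref{eq:promise}, each of them has $h(\{i\})\le\frac54D^2$. Subadditivity gives
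\[
\widehat D^2\le\tfrac54\big(1+2\sqrt k\big)D^2+\tfrac14D^2\le4\sqrt k\,D^2 .\qedhere
\]
\end{proof}

\subsection{Query-Optimal Algorithm}

To choose $T$ better, we keep a list of candidates for $A^\star$. A point $b\in K^2$ rules out every candidate $A$ for which $b(A)$ is large. The next proposition supplies a set $T$ such that any witness to a large value of $h(T)$ rules out a definite fraction of the list.

\begin{proposition}\label{prop:probe}
There is a universal $C_1\ge1$ with the following property. Let $1\le L\le k/4$, $\tau=\sqrt{L/k}$ and $\zeta=e^{-C_1L}/k$. Let $|I|\le2k$ and $1\le m\le2k\tau$. For every random $m$-subset $A$ of $I$, there is a fixed $m$-subset $T\subset I$ such that, for all $b\in\R_+^I$,
\[
b(T)>5/\tau\quad\Longrightarrow\quad\PP\big(b(A)>1\big)>\zeta .
\]
\end{proposition}

The proof, in Appendix \ref{app:probe}, constructs $T$ from the law of $A$ by a finite computation.

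\begin{algorithm}[htbp]
\caption{Choosing $T$ by elimination.}\label{alg:elim}
\For{$v=1,2,4,\dots$}{
Let $\mathcal A$ be the family of all $m$-subsets of $I$\;
\While{$\mathcal A\neq\emptyset$}{
Obtain $T$ from Proposition \ref{prop:probe}, with $A$ uniform on $\mathcal A$\;
Use (a) to find $b\in K^2$ with $b(T)\ge h(T)-1/4$\;
\lIf{$b(T)\le5v/\tau$}{\Return $T$}
Delete from $\mathcal A$ every $A$ with $b(A)>v$\;
}}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:complexity}(ii)]
First let $L\le k/4$. Apply the reduction with $\tau=\sqrt{L/k}$, and run Algorithm \ref{alg:elim} if $m>0$. The hypotheses of Proposition \ref{prop:probe} hold by \eqref{eq:reduce}.

The proposition, applied to $b/v$, shows that each round that does not return deletes more than a fraction $\zeta$ of $\mathcal A$. Since $|\mathcal A|\le2^{2k}$, each value of $v$ takes at most $2k/\zeta+1$ rounds. Once $v\ge D^2$, the set $A^\star$ in \eqref{eq:promise} is never deleted. The algorithm therefore returns with $v\le2D^2\le2R^2$, after $e^{C_1L}\cdot\poly$ queries. Its output satisfies $h(T)\le10D^2/\tau+1/4$. Hence
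\[
\widehat D^2\le12D^2/\tau=12\sqrt{k/L}\,D^2 .
\]
For the statement as given, use (i) when $L\le4C_1$. Otherwise run the procedure above with $L/(4C_1)$ in place of $L$.
\end{proof}

\subsection{Oracle Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:complexity}(iii)]
Let $m=\lfloor\sqrt{kL}\rfloor$ and $n=k+m\le d$. For an $m$-subset $A\subset[n]$, define
\[
K_0=\Big\{\theta:\ \max_{i\le n}\theta_i^2\le1,\ \sum_{i\le n}\theta_i^2\le m,\ \sum_{i>n}\theta_i^2\le1\Big\},\qquad
K_A=\Big\{\theta\in K_0:\sum_{i\in A}\theta_i^2\le6L\Big\}.
\]
Both are QCO bodies lying between $B_d(0,1)$ and $B_d(0,\sqrt d)$. Every set of size $d-k$ contains at least $m$ elements of $[n]$, so $D_k^2(K_0)\ge m$ by Theorem \ref{thm:exact}. Projecting onto the coordinates in $[n]\setminus A$ gives $D_k^2(K_A)\le6L+1\le7L$.

Choose $A$ uniformly at random and fix $\theta\in K_0$. By Maclaurin's inequality and the bound $e^s\le1+2s$ on $[0,1]$,
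\[
\E\exp\Big(\sum_{i\in A}\theta_i^2\Big)\le\Big(\frac1n\sum_{i\le n}e^{\theta_i^2}\Big)^m\le e^{2m^2/n}\le e^{2L}.
\]
Hence $\PP(\theta\notin K_A)\le e^{-4L}$.

Fix the random seed of the algorithm and run it on $K_0$. List the queried points that belong to $K_0$ and the maximizers returned by the oracle. If the output is a subspace, add a point of $K_0$ farthest from it. The list has at most $e^L+1$ points and does not depend on $A$. So all its points lie in $K_A$ with probability at least $1-2e^{-3L}>9/10$.

On that event, since $K_A\subset K_0$, the run on $K_A$ receives the same answers and has the same output. With probability at least $9/10-2/3>0$, over the seed and $A$, both runs also succeed. For either kind of output this forces $\sqrt m\le\Gamma\sqrt{7L}$. Since $m\ge\sqrt{kL}/2$, we get $\Gamma\ge(k/L)^{1/4}/\sqrt{14}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

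For QCO constraints, the best linear projection, the best continuous encoder and the best choice of coordinates have exactly the same error. Computing the Kolmogorov width is therefore a subset selection problem, and Theorem \ref{thm:complexity} determines its approximability in the oracle model for $k\le d/2$.

The lower bound does not conflict with the testing guarantees of \citet{lnb}. By Lemma \ref{lem:round}, their relaxation lies between $D_{2k}(K)/\sqrt2$ and $D_k(K)$, and doubling the dimension changes a testing rate only by a constant. The difficulty arises when the number of retained features is fixed exactly.

We leave two questions open. The first is whether the ratio $O(1+(k/\ln d)^{1/4})$, which polynomially many queries achieve, can also be achieved in polynomial time. The second is whether $D_k(K)\le C\,T_2(K)\,\delta_k(K)$ holds for every body. Corollary \ref{cor:hull} proves this under orthosymmetry. Theorem \ref{thm:type} proves it with $D_{2k}$ in place of $D_k$, or with $\beta_2$ in place of $T_2$.

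\appendix

\section{Deferred Proofs}\label{sec:deferred}

\subsection{Proof of Lemma \ref{lem:morse}}\label{app:morse}

We use two facts about a closed manifold \citep[Sections 3 and 6]{milnor}. Morse functions are dense in the $C^2$ topology. If $a$ is a regular value of a Morse function $f$, then the manifold is obtained from $\{f\le a\}$, up to homotopy, by attaching one cell for each critical point above level $a$. The dimension of that cell is the index of the critical point.

\begin{proof}
The restriction of $F$ to $\Sigma$ descends to a function $f_0$ on the projective space $\mathcal P=\Sigma/\{\pm1\}$. Its critical points are those with $\nabla F(x)=\lambda x$. Its Hessian there is the restriction of $\nabla^2F(x)-\lambda I$ to $x^\perp$.

At every point of $\mathcal P$, then, at least one of the following holds: $f_0<a$; the gradient is nonzero; the Riemannian Hessian has at least $k+1$ negative eigenvalues. These conditions are open and $\mathcal P$ is compact, so the statement persists under small $C^2$ perturbations. Choose a Morse function $f$ for which it holds, with $|f-f_0|\le\eta$ and with $a$ a regular value.

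Every critical point of $f$ above level $a$ has index at least $k+1$. So $\mathcal P$ is obtained from $\{f\le a\}$ by attaching cells of dimension at least $k+1$. By cellular approximation, every map from a $k$-dimensional complex into $\mathcal P$ is homotopic to a map into $\{f\le a\}$.

Apply this to the map $\mathbb{RP}^k\to\mathcal P$ induced by an equatorial embedding $\phi_0:\Sph^k\to\Sigma$. Lift the homotopy to maps $\phi_s:\Sph^k\to\Sigma$, $0\le s\le1$, starting from $\phi_0$. The paths $s\mapsto\phi_s(-w)$ and $s\mapsto-\phi_s(w)$ lift the same path and start at the same point, so they agree. Hence $\phi_1$ is odd, and $F\circ\phi_1\le a+\eta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:probe}}\label{app:probe}

We build $T$ in pieces. Each piece is a most likely union of small fragments taken from independent copies of $A$.

\begin{lemma}\label{lem:fragment}
Let $A$ be a random $\ell$-subset of a set with at most $n$ elements, and suppose $\PP(i\in A)\le\tau$ for all $i$. Let $j\ge1$ be an integer with $\ell\tau\le j\le\ell$. Then there are an integer $s\ge1$ and a subset $U$ with $|U|=sj\le\ell$ such that, for all $b\ge0$,
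\[
b(U)>s\quad\Longrightarrow\quad\PP\big(b(A)>1\big)\ge\frac1\ell\Big(\frac{c\,\ell^2}{jn}\Big)^j,\qquad c=\frac1{1280e}.
\]
\end{lemma}

\begin{proof}
Let $(A_1,J_1),(A_2,J_2),\dots$ be independent pairs, where $A_a$ is a copy of $A$ and $J_a$ is a uniform $j$-subset of $A_a$. Call a collection of these pairs \emph{good} if its fragments $J_a$ are pairwise disjoint and each of its sets $A_a$ meets the union of its fragments in at most $5j$ points. A subcollection of a good collection is good. Put $q=\max\{1,\lfloor\ell/(4j)\rfloor\}$, so that $\ell/8\le qj\le\ell$.

\medskip\noindent\textbf{Step 1: the first $q$ pairs are good with probability at least $32^{-qj}$.}
A single pair is always good, so assume $q\ge2$. Then $4qj\le\ell$. Define a second law $\mathbb Q$ on $2q$ pairs. Under $\mathbb Q$ the sets $A_a$ are still independent copies of $A$, but $J_a$ is drawn uniformly from the $j$-subsets of $A_a\setminus(J_1\cup\dots\cup J_{a-1})$. This set has at least $\ell/2+j$ elements. Each step therefore has likelihood ratio at most $2^j$, and $d\mathbb Q/d\PP\le2^{2qj}$.

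Under $\mathbb Q$, given all the sets $A_a$, a point of $A_{a'}$ belongs to $J_{a'}$ with probability at most $2j/\ell$. For $a\ne a'$ we also have $\E|A_a\cap A_{a'}|=\sum_i\PP(i\in A)^2\le\ell\tau\le j$. Hence $Z_a=\sum_{a'\ne a}|A_a\cap J_{a'}|$ satisfies
\[
\E_{\mathbb Q}Z_a\le2q\cdot\frac{2j}{\ell}\cdot j\le j .
\]
By Markov's inequality, $\sum_aZ_a\le4qj$ with $\mathbb Q$-probability at least $1/2$. On this event at least $q$ indices have $Z_a\le4j$, and any $q$ of them form a good collection.

So under $\PP$, some $q$ of the $2q$ pairs are good with probability at least $2^{-2qj-1}$. There are at most $2^{2q}$ choices of these $q$ pairs. By symmetry, the first $q$ are good with probability at least $2^{-2qj-2q-1}\ge32^{-qj}$.

\medskip\noindent\textbf{Step 2: choice of $U$.}
Let $\mathcal E_s(U)$ be the event that the first $s$ pairs are good and $J_1\cup\dots\cup J_s=U$. Put $W_s=\max_U\PP(\mathcal E_s(U))$ and $W_0=1$. By Step 1, $W_s>0$ for all $s\le q$. There are at most $(en/(qj))^{qj}$ sets of size $qj$, so
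\[
W_q\ge\Big(\frac{qj}{32en}\Big)^{qj}\ge\Big(\frac{\ell}{256en}\Big)^{qj}.
\]
Since $W_q=\prod_{s\le q}W_s/W_{s-1}$, some $1\le s\le q$ satisfies
\begin{equation}\label{eq:ratio}
W_s\ge\Big(\frac{\ell}{256en}\Big)^jW_{s-1}.
\end{equation}
Fix this $s$ and a set $U$ attaining $W_s$. Then $|U|=sj\le\ell$.

\medskip\noindent\textbf{Step 3: the implication.}
Suppose $b(U)>s$. On $\mathcal E_s(U)$, some $a\le s$ has $b(A_a)\ge b(J_a)>1$. By symmetry,
\[
W_s\le s\,\PP\big(\mathcal E_s(U),\ b(A_1)>1\big).
\]
The event $\mathcal E_s(U)$ requires $|A_1\cap U|\le5j$ and $J_1\subset U$. Given $A_1$, this has probability at most $(5j/\ell)^j$. It also requires the other $s-1$ pairs to be good with union $U\setminus J_1$. Given $(A_1,J_1)$, this has probability at most $W_{s-1}$. Therefore
\[
W_s\le s\,\PP\big(b(A)>1\big)\Big(\frac{5j}{\ell}\Big)^jW_{s-1}.
\]
Comparing with \eqref{eq:ratio} and using $s\le\ell$ proves the lemma.
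\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:probe}]
Call $b\in\R_+^I$ \emph{light} if $\PP(b(A)>1)\le\zeta$. We construct an $m$-set $T$ with $b(T)\le5/\tau$ for every light $b$. Note that $m\le k$, $\zeta<\tau$ and $\zeta m\le1$.

\medskip\noindent\textbf{Frequent elements.}
Let $T_0=\{i:\PP(i\in A)>\tau\}$. If $b$ is light, then $b_i\le1$ for each $i\in T_0$, since otherwise $\PP(b(A)>1)>\tau>\zeta$. Hence
\[
\tau\,b(T_0)\le\E\,b(A\cap T_0)\le1+\zeta m\le2 .
\]
If $|T_0|\ge m$, take any $m$ of its elements and stop. Otherwise start from $T=T_0$.

\medskip\noindent\textbf{Adding a piece.}
Suppose $\ell=m-|T|\ge1$. Let $A'$ consist of the $\ell$ smallest elements of $A\setminus T$. It is a random $\ell$-subset of $I\setminus T$, and each element belongs to it with probability at most $\tau$. Define $t\ge1$ and $j$ by
\[
\ell=\frac{2k\tau}{t},\qquad j=\min\big\{\ell,\ \lceil2L/\sqrt t\,\rceil\big\}.
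\]
Since $\ell\tau=2L/t$ and $\tau\le1$, we have $\ell\tau\le j\le\ell$. Apply Lemma \ref{lem:fragment} to $A'$ with $n=2k$, obtaining $U\subset I\setminus T$.

We claim that the probability bound in the lemma exceeds $\zeta$ when $C_1$ is large enough. If $2L/\sqrt t<1$, then $j=1$ and the bound is at least $c/(2k)$. Otherwise $j\le4L/\sqrt t$ and $jn/\ell^2\le2t^{3/2}$, so the bound is at least
\[
\frac1k\exp\Big(-\frac{4L}{\sqrt t}\,\ln\frac{2t^{3/2}}{c}\Big).
\]
The claim follows because $L\ge1$ and $t^{-1/2}\ln(2t^{3/2}/c)$ is bounded on $[1,\infty)$.

Since $b(A')\le b(A)$, every light $b$ satisfies $b(U)\le|U|/j$. Add $U$ to $T$, and repeat until $|T|=m$.

\medskip\noindent\textbf{Total weight.}
Fix a light $b$. A step with $j=\ell$ is the last one and adds weight at most $1$. In any other step, the weight per added element is at most
\[
\frac1j\le\frac{\sqrt t}{2L}=\frac{\sqrt{2k\tau}}{2L}\,\ell^{-1/2}.
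\]
Number the elements added after $T_0$ in decreasing order, ending with $1$. An element added at a step with parameter $\ell$ receives a number $i\le\ell$. These steps therefore add total weight at most
\[
\frac{\sqrt{2k\tau}}{2L}\sum_{i=1}^mi^{-1/2}\le\frac{\sqrt{2k\tau m}}{L}\le\frac{2k\tau}{L}=\frac2\tau .
\]
Altogether, $b(T)\le2/\tau+2/\tau+1\le5/\tau$.
\end{proof}

\end{document}
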